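# HOW SLOWLY CAN A SAMPLE-BIASED UPDATER LEARN? A FOURTH-ROOT LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Epstein, Noor and Sandroni [5, 6] (ENS below) model an agent with sample-bias. After each observation she applies Bayes' Rule and then moves a share $\gamma_t$ of her belief onto the parameter that matches the sample frequencies. This paper asks: *How slowly can such an agent learn?*

The data are i.i.d., with finitely many outcomes, each of positive probability. ENS prove that forecasts converge to the truth if the weights $\gamma_t$ are bounded away from zero and each weight is fixed before the current signal is seen [6, Theorem 2.2]. They conjecture that the first assumption can be dropped and that the second cannot. We prove the first conjecture and refute the second. Forecasts converge whenever the weights are positive infinitely often, however they are chosen.

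Our main result is that dropping the lower bound has a large cost in speed, which we determine exactly. With the lower bound, forecasts stay within $O(1/t)$ of the sample frequencies, so the error is of order about $t^{-1/2}$. Now allow any weights in $[0,\bar\gamma]$, where $0<\bar\gamma<1$, and assume that the prior is not extremely thin near the truth. Then the worst-case error, in the $\chi^2$ norm and in the sense of an almost sure upper limit, is

$$\left(\frac{4\kappa\log\log t}{t}\right)^{1/4},\qquad \kappa=\log\frac1{1-\bar\gamma}.$$

A single rule attains this bound at every such truth, and it fixes each weight before the signal is seen. No choice of weights does worse, even with knowledge of the entire future. For deterministic weights the answer is the same with $\log\log\log t$ in place of $\log\log t$. Thus an arbitrarily small but intermittent bias can halve the exponent of learning, even if the prior has an atom at the truth. We also find the worst cumulative loss relative to a Bayesian, and the exponents that arise when the lower bound decays over time.

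The closest earlier result is the theorem of ENS just described. We know of no earlier resolution of their two conjectures, and of no earlier rate for their rule. More is known about *prior*-bias, where the Bayesian update is mixed with the previous belief; see [7], Massari [9], and Bervoets, Faure and Renou [1]. There, signal-dependent weights can indeed lead to wrong forecasts [6, Theorem 2.1(c)].

Several of our tools are classical. We bound posteriors by treating numerator and denominator separately, as in Schwartz [11], and we do so path by path, as Diaconis and Freedman [3] do for Bayesians. Writing the rule as Bayesian updating of a growing prior resembles a device used for prediction with a growing set of experts [10]. Our estimates for sample frequencies are versions of results of Strassen [12] and Gut [8], and we include their proofs.

Section 2 states the results and Section 3 proves them.

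## 2. LEARNING WITH SAMPLE-BIAS

Let $S=\{s^1,\dots,s^K\}$ with $K\ge2$, and let $\Theta$ be the simplex of probability measures on $S$. The true parameter $\theta^*$ is interior, and $P^*$ is the corresponding i.i.d. law of the signals $(s_t)$. Write $\mathcal S_t=\sigma(s_1,\dots,s_t)$, and let $f_t\in\Theta$ be the empirical frequency of $s_1,\dots,s_t$. Starting from a prior $\mu_0$, beliefs and forecasts are given by

$$\mu_{t+1}=(1-\gamma_{t+1})\,BU(\mu_t;s_{t+1})+\gamma_{t+1}\delta_{f_{t+1}},\qquad m_t=\int\theta\,d\mu_t. \tag{2.1}$$

Here $\gamma_{t+1}\in[0,1]$, and $BU(\mu_t;s)(d\theta)=\theta(s)\mu_t(d\theta)/m_t(s)$ is the Bayesian update. If $m_t(s)=0$, the update may be chosen arbitrarily.

This is the law of motion (2.15) of [6]. ENS use priors on the rational interior points. Working on the whole simplex includes these priors and accommodates early frequencies that lie on the boundary.

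Call the weights *predictable* if $\gamma_{t+1}$ is $\mathcal S_t$-measurable, and *adapted* if it is $\mathcal S_{t+1}$-measurable. We measure the forecast error by

$$e_t=\|m_t-\theta^*\|,\qquad\text{where }\ \|u\|^2=\sum_s\frac{u(s)^2}{\theta^*(s)},$$

and put $B(\rho)=\{\theta\in\Theta:\|\theta-\theta^*\|\le\rho\}$. Abbreviate $L_2t=\log\log t$ and $L_3t=\log\log\log t$.

### 2.1. Convergence of Forecasts

**Theorem 2.1.** *Fix a path along which $f_t\to\theta^*$, and any sequence of weights in $[0,1]$.*

*(a) Suppose either that $\gamma_t>0$ infinitely often, or that $\gamma_t<1$ for all $t$ and $\theta^*$ is in the support of $\mu_0$. Then $m_t\to\theta^*$.*

*(b) If $\liminf\gamma_t>0$, then $\|m_t-f_t\|=O(1/t)$.*

The theorem concerns a single path, so measurability of the weights plays no role. By the law of large numbers it applies $P^*$-a.s., which settles both conjectures. Some hypothesis is needed in (a): if one weight equals one and all later weights are zero, beliefs can remain at a wrong frequency forever.

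The contrast with prior-bias has a simple explanation. Under (2.1), parameters far from the truth eventually stop receiving new mass. The weights then scale their mass by the same factor as the existing mass near the truth, so no timing of the weights can protect them from the evidence.

### 2.2. The Speed of Learning

Without further restrictions there is no rate. If $\gamma_t=1$ on a sparse set of dates and $\gamma_t=0$ otherwise, an old frequency can be retained for as long as one likes. We therefore assume that

$$0\le\gamma_t\le\bar\gamma\ \text{ for all }t,\qquad\text{where }0<\bar\gamma<1, \tag{2.2}$$

and set $\kappa=-\log(1-\bar\gamma)$. We also assume that

$$\rho^2\log\mu_0(B(\rho))\longrightarrow0\quad\text{as }\rho\to0. \tag{2.3}$$

Condition (2.3) holds if $\mu_0(\{\theta^*\})>0$, or if $\mu_0$ has a density bounded away from zero near $\theta^*$. In these two cases a Bayesian's error is at most $t^{-1/2+o(1)}$.

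Let $m_t^B$ be the forecast of a Bayesian with prior $\mu_0$, and let

$$G_t=\sum_{k<t}\log\frac{m^B_k(s_{k+1})}{m_k(s_{k+1})}$$

be the agent's cumulative loss relative to that Bayesian. If both invest in Arrow securities in proportion to their forecasts, the ratio of her wealth to the Bayesian's is a constant times $e^{-G_t}$ (see [2, 4]).

**Theorem 2.2.** *Assume (2.2) and (2.3).*

*(a) On a set of paths of $P^*$-probability one, every sequence of weights satisfies*

$$\limsup_{t\to\infty}\left(\frac{t}{L_2t}\right)^{1/4}e_t\le(4\kappa)^{1/4}.$$

*There are predictable weights for which equality holds $P^*$-a.s.*

*(b) For every deterministic sequence of weights,*

$$\limsup_{t\to\infty}\left(\frac{t}{L_3t}\right)^{1/4}e_t\le(4\kappa)^{1/4}\qquad P^*\text{-a.s.}$$

*There are deterministic weights for which equality holds $P^*$-a.s.*

*(c) For all adapted weights,*

$$\limsup_{t\to\infty}\frac{G_t}{\sqrt{t\,L_2t}}\le\sqrt\kappa\qquad P^*\text{-a.s.}$$

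*Equality holds $P^*$-a.s. for the predictable weights in (a).*

*The rules that attain these bounds use only the weights $0$ and $\bar\gamma$, and depend on neither $\theta^*$ nor $\mu_0$.*

To see where the fourth root comes from, suppose that the bias operates for $T$ periods and then stops. By that time it has discounted the prior by about $e^{-\kappa T}$, in favor of frequencies at some distance $r$ from the truth. Bayes' Rule recovers only $r^2/2$ units of log-likelihood per period. The error therefore lasts until $t\approx2\kappa T/r^2$. Since $r$ is roughly $T^{-1/2}$, a spell of length $T$ takes roughly $T^2$ periods to undo.

The iterated logarithms reflect how many such spells can be tried. A rule that looks at the data can abandon a spell whose frequencies turn out to be ordinary, and soon try again. A deterministic rule must wait out every spell, and so has far fewer trials.

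The point mass in (2.1) matters. ENS also describe a version in which it is replaced by a Dirichlet posterior with mean $f_t$. Bayes' Rule carries that posterior to its successor, so the agent's forecast is then a convex combination of $f_t$ and $m_t^B$, and no slowdown occurs. Two ways of representing the same sample frequencies thus lead to different speeds of learning.

### 2.3. Decaying Lower Bounds

The last result fills in the range between the exponents $1/2$ and $1/4$.

**Theorem 2.3.** *Assume (2.2) and (2.3), and let $0<b\le1$. If $\gamma_t\ge\exp(-t^b)$ for all large $t$, then*

$$\limsup_{t\to\infty}\frac{\log e_t}{\log t}\le-\frac1{2+2b}\qquad P^*\text{-a.s.}$$

*Equality holds $P^*$-a.s. for some deterministic weights satisfying these conditions.*

In particular, under (2.2) and (2.3), any polynomially decaying lower bound on the weights ensures that $e_t\le t^{-1/2+o(1)}$.

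## 3. PROOFS

Let $D(f,\theta)=\sum_sf(s)\log(f(s)/\theta(s))$. A sample of size $n$ with frequency $f$ has likelihood proportional to $e^{-nD(f,\theta)}$ as a function of $\theta$.

By Taylor's formula, $D(f,\theta)=(1+o(1))\|f-\theta\|^2/2$ as $f,\theta\to\theta^*$. Also, $D(f,\cdot)$ is convex and is minimized at $f$. Hence, if $\rho\to0$ and $\|f-\theta^*\|=o(\rho)$,

$$\sup_{\theta\in B(\rho)}D(f,\theta)=(1+o(1))\frac{\rho^2}2,\qquad \inf_{\|\theta-\theta^*\|\ge\rho}D(f,\theta)=(1+o(1))\frac{\rho^2}2. \tag{3.1}$$

In pathwise estimates, implied constants may depend on the path and the weights. Let $f_{j,t}$ be the frequency of $s_{j+1},\dots,s_t$.

**Lemma 3.1.** *Let $j<t$, and suppose that $m_{k-1}(s_k)>0$ for $j<k\le t$. If $F\subset\Theta$ contains none of $f_{j+1},\dots,f_t$, and $N$ is a compact set of interior points with $\mu_j(N)>0$, then*

$$\mu_t(F)\le\frac1{\mu_j(N)}\exp\Big(-(t-j)\big[\inf_FD(f_{j,t},\cdot)-\sup_ND(f_{j,t},\cdot)\big]\Big).$$

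**Proof.** Put $c=\prod_{k=j+1}^t(1-\gamma_k)/m_{k-1}(s_k)$ and $g(\theta)=\prod_{k=j+1}^t\theta(s_k)$. Iterating (2.1) gives

$$\mu_t(F)=c\int_Fg\,d\mu_j,\qquad 1\ge\mu_t(N)\ge c\int_Ng\,d\mu_j.$$

Thus $\mu_t(F)\le\sup_Fg/(\mu_j(N)\inf_Ng)$. ■

**Proof of Theorem 2.1:** *(a)* Take $\epsilon>0$ with $B(\epsilon)$ in the interior of $\Theta$. By Pinsker's inequality there is $c>0$ such that $D(f,\theta)\ge2c$ whenever $f\in B(\epsilon/2)$ and $\theta\notin B(\epsilon)$. Choose $0<\eta<\epsilon/2$ so that $D\le c$ on $B(\eta)\times B(\eta)$.

Under either hypothesis there is a date $j$ such that $\mu_j(B(\eta))>0$ and $f_t\in B(\eta)$ for all $t\ge j$. All later beliefs give positive mass to $B(\eta)$, so all later forecasts are strictly positive. For large $t$ we also have $f_{j,t}\in B(\eta)$, and Lemma 3.1 gives

$$\mu_t(B(\epsilon)^c)\le e^{-c(t-j)}/\mu_j(B(\eta)). \tag{3.2}$$

Since $\epsilon$ is arbitrary, $m_t\to\theta^*$.

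*(b)* Suppose that $\gamma_t\ge\underline\gamma>0$ eventually, and let $d_t=\int\|\theta-f_t\|\,d\mu_t$. Since $\|f_{t+1}-f_t\|=O(1/t)$,

$$d_{t+1}\le(1-\underline\gamma)\int\|\theta-f_t\|\frac{\theta(s_{t+1})}{m_t(s_{t+1})}\,d\mu_t+O(1/t).$$

By (a), for small $\epsilon$ and large $t$, we have $(1-\underline\gamma)\theta(s)/m_t(s)\le1-\underline\gamma/2$ for all $s$ and all $\theta\in B(\epsilon)$. By (3.2), the integral outside $B(\epsilon)$ is exponentially small. So $d_{t+1}\le(1-\underline\gamma/2)d_t+O(1/t)$, and therefore $\|m_t-f_t\|\le d_t=O(1/t)$. ■

From now on assume (2.2) and (2.3). Theorem 2.2 needs two preliminary lemmas, one about the data and one about beliefs. Put

$$X_k=k(f_k-\theta^*),\qquad p=\theta^*(s^1),\qquad z(\theta)=\frac{\theta(s^1)-p}{\sqrt{p(1-p)}}.$$

The function $z$ is affine, and $|z(\theta)|\le\|\theta-\theta^*\|$ by the Cauchy–Schwarz inequality.

**Lemma 3.2.** *(i) For every $\beta\in(0,1)$ there are $C,\eta>0$ such that*

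$$P^*\Big(\max_{k\le T}\|X_k\|\ge x\Big)\le Ce^{-\beta x^2/(2T)}\qquad\text{for }0\le x\le\eta T. \tag{3.3}$$

*(ii) Almost surely,*

$$\max_{k\le t}k\|f_k-\theta^*\|^2\le(2+o(1))L_2t. \tag{3.4}$$

*(iii) Let $T_n$ be positive integers with $T_n\ge nT_{n-1}$, and let $r_n=\sqrt{2\log n/T_n}$. Almost surely,*

$$\max_{k\le T_n}\|X_k\|\le(1+o(1))T_nr_n, \tag{3.5}$$

*and for every $\delta\in(0,1/2)$ there are infinitely many $n$ for which*

$$z(f_k)\ge(1-\delta)r_n\quad\text{for all }k\in[\delta T_n,T_n]. \tag{3.6}$$

**Proof.** Let $v$ be a unit vector with $\sum_sv(s)=0$. In the inner product associated with $\|\cdot\|$, the process $\langle v,X_k\rangle$ is a random walk with steps $v(s_k)/\theta^*(s_k)$. These are bounded, with mean zero and variance one, so their log moment generating function is $(1+o(1))h^2/2$ as $h\to0$. Doob's inequality for the exponential of this walk gives the analogue of (3.3) for $\langle v,X_k\rangle$. A union bound over a sufficiently fine finite net of unit vectors gives (i).

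The Borel–Cantelli lemma now gives (3.5). Applied along $T=\lceil q^n\rceil$, with $q>1$ arbitrarily close to one, it also gives (3.4).

For (3.6) it suffices to treat a fixed rational $\delta$. The process $Y_k=kz(f_k)$ is a random walk with bounded steps of mean zero and variance one. Put $a=1-\delta/2$, and consider the independent events

$$E_n=\Big\{\big|Y_k-Y_{T_{n-1}}-(k-T_{n-1})ar_n\big|\le2\sqrt{T_n}\ \text{ for }T_{n-1}\le k\le T_n\Big\}.$$

Tilt the steps in this block exponentially so that their mean is $ar_n$. The tilting parameter is $(1+o(1))ar_n$, and the tilted variance tends to one. By Kolmogorov's inequality, $E_n$ has tilted probability at least $1/2$ for large $n$. On $E_n$, the log density of the tilted law with respect to $P^*$ is at most

$$(1+o(1))T_na^2r_n^2/2+O(r_n\sqrt{T_n})=(a^2+o(1))\log n.$$

Hence $P^*(E_n)\ge n^{-a^2-o(1)}$. These probabilities have infinite sum, so almost surely infinitely many $E_n$ occur.

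By (3.5), $Y_{T_{n-1}}=o(T_nr_n)$. On $E_n$ we therefore have $Y_k=kar_n+o(T_nr_n)$, uniformly for $k\in[\delta T_n,T_n]$. This implies (3.6) for large $n$. ■

We henceforth work on paths satisfying (3.4). Define

$$\Gamma_t=-\sum_{k\le t}\log(1-\gamma_k)\le\kappa t,$$

and define finite measures $\pi_t$ by $\pi_0=\mu_0$ and

$$\pi_t=\pi_{t-1}+w_t\delta_{f_t},\qquad w_t=\frac{\gamma_t}{1-\gamma_t}\int e^{-tD(f_t,\theta)}\,d\pi_{t-1}.$$

We call $w_t\delta_{f_t}$ the atom added at date $t$. Let $M_t=\pi_t(\Theta)$ and $Z_t=\int e^{-tD(f_t,\theta)}d\pi_t$. The next lemma says that $\mu_t$ is the Bayesian posterior of the enlarged prior $\pi_t$.

**Lemma 3.3.** *We have*

$$\mu_t(d\theta)=Z_t^{-1}e^{-tD(f_t,\theta)}\pi_t(d\theta),\qquad M_t\le M_je^{\Gamma_t-\Gamma_j}\quad(0\le j\le t). \tag{3.7}$$

*Moreover, $\log Z_t\ge-o(\sqrt t)$, $G_t\le\Gamma_t$, and*

$$G_t=\Gamma_t-\log Z_t+o(\sqrt t)=\sum_{k<t}\log\frac{\theta^*(s_{k+1})}{m_k(s_{k+1})}+o(\sqrt t). \tag{3.8}$$

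**Proof.** All forecasts are strictly positive, because $\gamma_t<1$ and $\mu_0$ gives positive mass to the interior. Let $\ell_t(\theta)=\prod_{k\le t}\theta(s_k)$ and $Q_t=\prod_{k<t}m_k(s_{k+1})$.

We show by induction that $\ell_t\pi_t=e^{\Gamma_t}Q_t\mu_t$. The statement at $t-1$ gives $\ell_t\pi_{t-1}=e^{\Gamma_{t-1}}Q_t\,BU(\mu_{t-1};s_t)$. Since $e^{-tD(f_t,\theta)}=\ell_t(\theta)/\ell_t(f_t)$, the definition of $w_t$ then gives

$$\ell_t\pi_t=e^{\Gamma_{t-1}}Q_t\Big[BU(\mu_{t-1};s_t)+\frac{\gamma_t}{1-\gamma_t}\delta_{f_t}\Big]=e^{\Gamma_t}Q_t\mu_t.$$

This proves the first part of (3.7) and shows that $Z_t=e^{\Gamma_t}Q_t/\ell_t(f_t)$. Because $D\ge0$, we have $M_t\le M_{t-1}/(1-\gamma_t)$, which proves the second part.

Let $Z_t^B=\int e^{-tD(f_t,\theta)}d\mu_0\le\min\{1,Z_t\}$. Restrict this integral to $B(\epsilon t^{-1/4})$. By (2.3), (3.1) and (3.4), $\log Z^B_t\ge-(\epsilon^2/2+o(1))\sqrt t$ for every $\epsilon>0$. Thus $\log Z_t^B=o(\sqrt t)$.

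The Bayesian assigns probability $\ell_t(f_t)Z_t^B$ to the history, so

$$G_t=\Gamma_t+\log Z_t^B-\log Z_t=\log\frac{\ell_t(\theta^*)}{Q_t}+tD(f_t,\theta^*)+\log Z_t^B.$$

Since $tD(f_t,\theta^*)=O(L_2t)$, the remaining assertions follow. ■

**Proof of Theorem 2.2:** We prove the three upper bounds first, and then give the examples.

*(a)* Let $\rho_t\to0$ with $t^{1/4}\rho_t\to\infty$, and put $A_t=t\rho_t^2/2$. Let $k=k(t)$ be the last date up to $t$ at which $f_k\notin B(\rho_t)$, with $k=0$ if there is none. Then $\pi_t(B(\rho_t)^c)\le M_k\le e^{\Gamma_k}$. By (3.4), (3.1) and (3.7),

$$k\le(2+o(1))\frac{L_2t}{\rho_t^2},\qquad \log\mu_t(B(\rho_t)^c)\le\Gamma_k-(1-o(1))A_t-\log Z_t. \tag{3.9}$$

Take $\rho_t^4=4\kappa c\,L_2t/t$, where $c>1$. Then $\Gamma_k\le\kappa k\le(1/c+o(1))A_t$, while $-\log Z_t\le o(A_t)$. Hence $\mu_t(B(\rho_t)^c)\le1/t$ for large $t$, and so $e_t\le\rho_t+O(1/t)$. Let $c\downarrow1$.

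This bound has a consequence that we use repeatedly. The sum in (3.8) is $O(1+\sum_{k<t}e_k)=O(t^{4/5})$. Since $Z_t\le M_t$, it follows that

$$\Gamma_t-O(t^{4/5})\le\log M_t\le\Gamma_t. \tag{3.10}$$

*(b)* Fix deterministic weights and $c>1$, and now take $\rho_t^4=4\kappa c\,L_3t/t$. As in (a), it suffices to show that almost surely $\mu_t(B(\rho_t)^c)\le1/t$ for large $t$. Define the deterministic set

$$\mathcal K=\big\{k\ge16:\ \Gamma_k\ge k/L_2k\ \text{ and }\ \Gamma_{\lfloor k^{9/8}\rfloor}\le2\Gamma_k\big\}.$$

These are dates preceded by substantial bias and followed by a long stretch with little of it. Fix $c'\in(1,c)$.

*Claim 1: If $\mu_t(B(\rho_t)^c)>1/t$ infinitely often, then infinitely many $k\in\mathcal K$ satisfy $\|X_k\|^2\ge2c'kL_3k$.*

Consider large $t$ along such a subsequence, and let $k=k(t)$. By (3.9),

$$\log Z_t\le\Gamma_k-(1-o(1))A_t. \tag{3.11}$$

Since $\log Z_t\ge-o(\sqrt t)$, we get $(1-o(1))A_t\le\Gamma_k\le\kappa k$. Together with the first bound in (3.9), this gives $k=t^{1/2+o(1)}$ and

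$$k\|f_k-\theta^*\|^2\ge k\rho_t^2\ge(2c-o(1))L_3t,\qquad \frac{\Gamma_k}k\ge(\kappa c-o(1))\frac{L_3t}{L_2t}\ge\frac1{L_2k}.$$

It remains to check the second condition in the definition of $\mathcal K$. Let $j=\lfloor k^{9/8}\rfloor$, which is less than $t$, and suppose that $\Gamma_j>2\Gamma_k$. By (3.10),

$$\log M_j\ge2\Gamma_k-O(k^{9/10})=(2-o(1))\Gamma_k.$$

The atoms added at dates in $(k,j]$ have total mass $M_j-M_k\ge M_j-e^{\Gamma_k}$. They lie in $B(\rho_t)$, by the definition of $k$. So (3.1) gives

$$\log Z_t\ge(2-o(1))\Gamma_k-(1+o(1))A_t.$$

Because $A_t=O(\Gamma_k)$, this contradicts (3.11) for large $t$.

*Claim 2: Almost surely, only finitely many $k\in\mathcal K$ satisfy $\|X_k\|^2\ge2c'kL_3k$.*

We may assume that $\mathcal K$ is infinite. Let $a_1$ be a large element, and let $a_{n+1}$ be the least element exceeding $a_n^{9/8}$. Then $L_2a_n\ge(n-1)\log(9/8)$. If $k\in\mathcal K\cap[a_n,a_n^{9/8}]$, then

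$$k\le\Gamma_kL_2k\le2\kappa a_nL_2k\le a_n(L_2a_n)^2.$$

Choose $q>1$ and $\beta<1$ with $c''=\beta c'/q>1$. The interval $[a_n,a_n(L_2a_n)^2]$ is covered by $O(L_3a_n)$ intervals $[T,qT]$ with $T\ge a_n$. Apply (3.3) to each, with $x^2=2c'TL_3a_n$. The probability that the inequality in the claim holds somewhere in $\mathcal K\cap[a_n,a_n^{9/8}]$ is then

$$O\big(L_3a_n\,(L_2a_n)^{-c''}\big).$$

This is summable in $n$, which proves Claim 2. The two claims give the upper bound in (b).

*(c)* Let $C_t=\frac12\sum_{k<t}e_k^2$.

*Claim 3: For adapted weights, $G_t=C_t+o(\sqrt t)$ almost surely.*

Put $x_k=m_k(s_{k+1})/\theta^*(s_{k+1})-1$. Given $\mathcal S_k$, it has mean zero and variance $e_k^2$. For large $k$,

$$-\log(1+x_k)=e_k^2/2+y_k+O(e_k^3),\qquad y_k=-x_k+(x_k^2-e_k^2)/2.$$

The $y_k$ are bounded martingale differences with conditional variances $O(e_k^2)$. By (a), $\sum_ke_k^2/k<\infty$. Hence $\sum_ky_k/\sqrt k$ converges almost surely, and Kronecker's lemma gives $\sum_{k<t}y_k=o(\sqrt t)$. Also $\sum_{k<t}e_k^3=o(\sqrt t)$ by (a). The claim follows from (3.8).

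Now put $h=\sqrt{\kappa tL_2t}$ and $T=\lceil h/\kappa\rceil$, so that $tL_2t/T\le h$. Fix $\epsilon\in(0,1)$. Let $j$ be the first date in $(T,t]$ with $\gamma_j\ge1/t$, or $j=t$ if there is none. By (a), any $n$ consecutive dates before $t$ contribute $O(\sqrt{nL_2t})$ to $C_t$. We divide the dates into three groups.

*Dates before $j$.* We have $\Gamma_j\le h+O(1)$. Claim 3 and $G_j\le\Gamma_j$ give $C_j\le(1+o(1))h$. If $j\le T/\epsilon$, the bound on consecutive dates improves this to $C_j=o(h)$.

*Dates in $[j,j+\epsilon t)$.* These contribute $O(\sqrt\epsilon\,h)$, with a constant independent of $\epsilon$.

*Dates $u\in[j+\epsilon t,t)$.* If there are any, then $\gamma_j\ge1/t$. Put $\rho^2=2L_2t/\min\{j,T/\epsilon\}$, so that $\rho=t^{-1/4+o(1)}$. By (3.4), all of $f_j,\dots,f_t$ lie in $B((1+o(1))\rho)$. Moreover, uniformly in $u$,

$$\|f_{j,u}-\theta^*\|=\frac{\|X_u-X_j\|}{u-j}=o(\rho).$$

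Lemma 3.1 with $N=\{f_j\}$, together with (3.1), gives for large $t$

$$\mu_u\big(B((1+\epsilon)\rho)^c\big)\le t\exp(-\epsilon^2t\rho^2)=o(\rho).$$

So $e_u\le(1+2\epsilon)\rho$. These dates contribute at most $(1+2\epsilon)^2h$ if $j\le T/\epsilon$, and at most $\epsilon(1+2\epsilon)^2h$ otherwise.

In both cases the three groups sum to at most $(1+O(\sqrt\epsilon)+o(1))h$. Let $\epsilon\downarrow0$ and use Claim 3 to obtain the upper bound in (c).

The equalities are shown by two examples, which share the following step.

*Claim 4: Let $T_n$ and $r_n$ be as in Lemma 3.2(iii), and consider a path satisfying (3.5). Fix $\delta\in(0,1/2)$. Suppose that along a subsequence of $n$, (3.6) holds and*

$$\Gamma_{T_n}=(\kappa-o(1))T_n,\qquad\gamma_k=0\ \text{ for }T_n<k\le T_n^2. \tag{3.12}$$

*Put $c_\delta=(1-\delta)^2(1-2\delta)$ and $t_n=\lfloor c_\delta\kappa T_n^2/\log n\rfloor$. Then, along that subsequence,*

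$$\liminf\frac{t_ne_{t_n}^4}{\log n}\ge4\kappa c_\delta(1-\delta)^4,\qquad \liminf\frac{G_{t_n}}{\sqrt{\kappa t_n\log n}}\ge c_\delta(1-\delta)^2.$$

Drop the subscript $n$. For large $n$ we have $T<t\le T^2$, so $\pi_t=\pi_T$ and $\Gamma_t=\Gamma_T$. Also $tr^2/2\sim c_\delta\kappa T$, and $\|f_t-\theta^*\|=o(r)$ by (3.4).

By (3.10), $M_T=e^{(\kappa-o(1))T}$. Since $M_{\lfloor(1-\delta)T\rfloor}\le e^{\kappa(1-\delta)T}$, all but a vanishing fraction of this mass was added at dates in $((1-\delta)T,T]$. By (3.5), those atoms lie within $(1+o(1))r/(1-\delta)$ of $\theta^*$. Hence (3.1) gives

$$\log Z_t\ge\kappa T-\frac{c_\delta\kappa T}{(1-\delta)^2}-o(T)=(2\delta-o(1))\kappa T.$$

The prior and the atoms added up to date $\delta T$ have total mass at most $e^{\delta\kappa T}$. By (3.7), their share of $\mu_t$ is at most $e^{-(\delta-o(1))\kappa T}$. Every other atom has $z\ge(1-\delta)r$, by (3.6). Thus

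$$e_t\ge z(m_t)\ge(1-\delta-o(1))r.$$

Since $tr^4\sim4\kappa c_\delta\log n$, the first assertion follows.

The same division of $\pi_T$, with (3.1), gives

$$Z_t\le e^{\delta\kappa T}+\exp\big([1-c_\delta(1-\delta)^2+o(1)]\kappa T\big).$$

The second term dominates. By (3.8), $G_t\ge(c_\delta(1-\delta)^2-o(1))\kappa T$. Finally $\kappa T\ge\sqrt{\kappa t\log n}$, which proves the claim.

*Example 1: Deterministic weights.* Let $T_n=2^{4^n}$. Set $\gamma_k=0$ if $T_n<k\le T_n^2$ for some $n$, and $\gamma_k=\bar\gamma$ otherwise.

Since $T_{n-1}^2=\sqrt{T_n}$, condition (3.12) holds along the whole sequence. By Lemma 3.2, Claim 4 applies almost surely for every $\delta$. Here $L_3t_n\sim\log n$, so letting $\delta\downarrow0$ gives equality in (b).

*Example 2: Predictable weights.* The rule pauses briefly after each spell, estimates the truth, and prolongs the pause only if the spell was unusually misleading.

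Let $T_n=(n!)^2$ and $U_n=nT_n$. The weight is $\bar\gamma$ except during pauses, when it is zero. For every $n\ge2$ there is a pause on $(T_n,U_n]$. The rule also keeps a counter $i$, initially equal to $3$.

At date $U_n$, let $\hat z_n$ be defined like $z$, with $p$ replaced by $\hat p_n=f_{U_n}(s^1)$. Say that trial $n$ *succeeds* if $0<\hat p_n<1$, all earlier pauses ended by date $T_n/n$, and

$$\hat z_n(f_k)\ge(1-1/i)r_n\quad\text{for all }k\in[T_n/i,T_n].$$

After a success, the current pause is extended through date $T_n^2$ and the counter is increased by one. These weights are predictable and do not involve $\theta^*$ or $\mu_0$.

By (3.4), $|\hat p_n-p|=O(r_n/\sqrt n)$. Thus, uniformly on $\Theta$,

$$\hat z_n=(1+o(1))z+o(r_n). \tag{3.13}$$

Almost surely there are infinitely many successes. Otherwise the counter would settle at some value $i$. The condition on earlier pauses would then hold for all large $n$, because $U_{n-1}<T_n/n$. Lemma 3.2(iii) with $\delta=1/(2i)$, together with (3.13), would produce a further success.

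Along the successful trials, (3.12) holds by construction, and the counter tends to infinity. By (3.13), for every fixed $\delta$, (3.6) holds at all sufficiently late successes. So Claim 4 applies. Here $L_2t_n\sim\log n$, and letting $\delta\downarrow0$ gives equality in (a) and (c). ■

**Proof of Theorem 2.3:** Take $0<a<a'<1/(2+2b)$, and put $\rho=t^{-a}$ and $j=\lceil t^{2a'}\rceil=o(t)$. By (3.4), the points $f_j,\dots,f_t$ and $f_{j,t}$ are all within $o(\rho)$ of $\theta^*$. Lemma 3.1 with $N=\{f_j\}$, together with (3.1), gives

$$\mu_t(B(\rho)^c)\le\exp\big(j^b-(1/2-o(1))t^{1-2a}\big).$$

Since $2a'b<1-2a$, this is $o(\rho)$. Hence $e_t=O(t^{-a})$, which proves the upper bound.

For equality, take Example 1 and replace each zero weight $\gamma_k$ by $\min\{\bar\gamma,e^{-k^b}\}$. Consider the infinitely many $n$ for which (3.6) holds with $\delta=1/4$. Write $T=T_n$, $r=r_n$ and $t=\lfloor T^{1+b}/\log T\rfloor$. For large $n$ we have $T<t\le T^2$. Also $\|f_t-\theta^*\|=o(r)$ and $tr^2=o(T^b)$.

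As in Claim 4, $M_T=e^{(\kappa-o(1))T}$, and most of this mass lies within $O(r)$ of $\theta^*$. Therefore $Z_t\ge M_Te^{-o(T^b)}$. On the other hand, (3.7) gives

$$M_{\lfloor T/4\rfloor}\le M_Te^{-\kappa T/2},\qquad M_t-M_T\le M_T\big(e^{\Gamma_t-\Gamma_T}-1\big)=M_T\,O\big(T^2e^{-T^b}\big).$$

So all but $o(r)$ of $\mu_t$ comes from atoms added at dates in $(T/4,T]$, and these satisfy $z\ge3r/4$. Consequently

$$e_t\ge r/2=t^{-1/(2+2b)+o(1)}$$

along this subsequence. ■
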